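# Negative Extrapolation Is Optimal: The Power and Limits of Self-Improvement Without Real Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Real data is scarce, and replacing it with a model's own samples leads to model collapse. The Neon method showed empirically that reversing this collapse improves the model. We determine how far the idea can go. First, for any architecture, per-example loss and sampler, we find the largest reduction in KL divergence that can be guaranteed from a near-optimal checkpoint without real data. Negative extrapolation from self-trained models attains it, and every generator with a positive guarantee contains a negative extrapolation as a mixture component. An iterated form of Neon approaches the optimum in an optimal number of training runs. Second, for energy-based models that are linear in their weights, iterated Neon completes an interrupted training run: from the averaged checkpoint after any number of gradient steps, it approaches the maximum likelihood of data that it never sees. Third, for a class of non-Gaussian autoregressive models trained by one pass of SGD, it raises the exponent of the data scaling law to the minimax value, using no real inputs of any kind.

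## 1 Introduction

Progress in generative modeling is limited by the supply of good data. A model's own samples are a poor substitute, because retraining on them erodes quality or diversity [2, 3]. Alemohammad, Wang and Baraniuk [1] found that this erosion can be put to use. Their method, Neon, fine-tunes a base model $\theta_r$ on its own samples to obtain $\theta_s$, and returns

$$\theta_{\rm Neon}=(1+w)\theta_r-w\theta_s,\qquad w>0. \tag{1}$$

Neon improved every architecture they tried, and in one experiment it nearly made up for a 40% cut in real data.

Their analysis concerns the sign of one small step near the optimum. It leaves the larger questions open. ***How much can be gained from a checkpoint alone? Is negative extrapolation the best way to gain it? How much real data can it replace?***

**Iterated Neon.** We answer these questions after one change to the method: the synthetic data is drawn from the *improved* generator, and the procedure is repeated. A checkpoint records how the learner responded to real data. If the learner responds differently to synthetic data, the difference shows how the generator is wrong.

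**Contributions.** [C1] We prove that negative extrapolation is minimax optimal among all data-free ways of improving a near-optimal checkpoint, for every architecture, and we give an exact criterion for improvability (Theorem 1). [C2] We determine, up to constants, how many self-training runs are needed (Theorem 2). [C3] We prove a global anti-alignment inequality for averaged gradient descent and use it to finish training without the data (Theorem 3). [C4] We show that iterated Neon attains the minimax scaling exponent in autoregressive models where one-pass SGD falls polynomially short (Theorem 4 and Corollary 5).

## 2 Background

**Notation and definitions.** We write $|v|$ for the Euclidean norm and $\|v\|_M^2=v^\top Mv$. A model $\theta$ has per-example loss $\ell_\theta(x)$, which includes any regularizer, and risk $R_q(\theta)=\mathbb E_q\ell_\theta$. Cross-entropy, denoising and flow-matching losses all have this form. The law of the deployed base generator, including guidance, temperature and solver error, is $q_0$.

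**Self-training and its reversal.** SIMS [4] and autoguidance [5] extrapolate away from a degraded model during sampling. Neon does so in weight space, and [6] strengthens its signal by modifying the synthetic samples. The explanation in [1] is that mode-seeking samplers make the synthetic and real gradients point in opposite directions near the optimum. This cannot hold in general. For a Bernoulli model with logit $0<\theta_r<\theta^*$, sampled at temperature below one, both gradients are negative however close $\theta_r$ is to $\theta^*$. Goyal and Yadav [7] identify the tempered self-training gradient as a Rényi-entropy gradient and observe that the benefit of reversing it depends on the target.

**Related work on distillation and data reuse.** Affine mixtures of a teacher and its student improve ridge and logistic regression [8, 9] and linear rectified flows [10]. In random-feature ridge regression, a student can improve its teacher's scaling exponent, but not that of an optimally tuned teacher [11]. Additional passes over the real data improve the exponent of one-pass SGD on hard problems [12, 13]. Appendix A compares these results with ours.

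**Origins of our tools.** The minimax property of information projections is classical [14–16]. The same duality describes e-variables under linear constraints [17]. Optimality of trained weights is used as a constraint on the training data in reconstruction attacks [18]. Multiplicative boosting of generators, with real data, appears in [19], and Theorem 2(a) uses the Frank–Wolfe recursion [20]. Correcting an estimator by rerunning it on simulated data is the iterative bootstrap [21]. Lemma B.1 is a passivity inequality in the sense of control theory [22]. We use it to invert a nonlinear, unconverged training run globally.

## 3 Iterated Neon: Self-Training on the Improved Generator

Let $\psi_\theta=\ell_\theta-\ell_{\theta_r}$. A ***negative extrapolation*** is a generator

$$q_{w,\psi}(x)\propto q_0(x)\,e^{w\psi(x)},$$

where $w\ge0$ and $\psi$ is a convex combination of functions $\psi_\theta$. For log-loss and a single degraded model, this is $q_0\,(p_{\theta_r}/p_{\theta_s})^w$ up to normalization.

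> **Algorithm 1: Iterated Neon**
>
> **Require:** checkpoint $\theta_r$, generator $q_0$, strength $w$, damping factors $\rho_k\in(0,1]$.
>
> Set $\psi^0=0$. For $k=0,\dots,K-1$:
> 1. Train a model $\theta_{s,k}$ on samples from $q_k=q_{w,\psi^k}$.
> 2. Set $\psi^{k+1}=(1-\rho_k)\psi^k+\rho_k\psi_{\theta_{s,k}}$.
>
> **Return** $q_K=q_{w,\psi^K}$.

If $p_\theta\propto e^{\langle\theta,\phi\rangle}$, the loss is log-loss and $q_0=p_{\theta_r}$, then $q_k=p_{g_k}$, where

$$g_0=\theta_r,\qquad g_{k+1}=(1-\rho_k)g_k+\rho_k\big[(1+w)\theta_r-w\theta_{s,k}\big]. \tag{2}$$

This is a running average of the merges (1).

### 3.1 Why Negative Extrapolation Is Optimal

**Intuition from a toy model.** Suppose that training shrinks the parameter $\hat\theta$ that best fits its data by a factor $S\in(0,1)$, so $\theta_r=S\hat\theta$. One round returns $S(1+w(1-S))\hat\theta$, which overshoots once $wS>1$. The fixed point of (2) is $\frac{(1+w)S}{1+wS}\hat\theta$, which approaches $\hat\theta$ monotonically in $w$. Iteration can therefore repair badly learned directions without damaging well learned ones.

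**Set-up.** Let the sample space be finite, as it is for digital images and bounded-length text. No bound depends on its size. Let $q_0$ have full support. Let $\Theta\ni\theta_r$ be any compact set of weights on which $\ell_\theta(x)$ is continuous, such as the region reachable by fine-tuning. Let $B>0$ bound $\max_x\psi_\theta-\min_x\psi_\theta$ on $\Theta$. Define

$$\Delta(q)=R_q(\theta_r)-\min_{\theta\in\Theta}R_q(\theta),$$

the progress that further training on $q$ could make.

Our only premise about the real distribution $p$ is that the checkpoint is near-optimal for it: $\Delta(p)\le\varepsilon$. We assume that some distribution satisfies this inequality strictly. The ***guarantee*** of a new generator $q$ is

$$G(q)=\inf_{p:\,\Delta(p)\le\varepsilon}\big[{\rm KL}(p\|q_0)-{\rm KL}(p\|q)\big].$$

Also define

$$V(\varepsilon)=\min_{p:\,\Delta(p)\le\varepsilon}{\rm KL}(p\|q_0),\qquad {\rm cert}(w,\psi)=-\log\mathbb E_{q_0}e^{w\psi}-w\varepsilon .$$

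The certificate involves only synthetic samples, and $G(q_{w,\psi})\ge{\rm cert}(w,\psi)$ always holds.

**Theorem 1 (Optimality of negative extrapolation).**

*(a) The maximum of $G$ over all distributions is $V(\varepsilon)$. The unique maximizer $q^*$ is a negative extrapolation from models that minimize $R_{q^*}$.*

*(b) For real $v$, a distribution $q$ has $G(q)\ge v$ if and only if $q=\pi q_{w,\psi}+(1-\pi)q'$ for some distribution $q'$, some $\pi\in(0,1]$, and some negative extrapolation with ${\rm cert}(w,\psi)\ge v+\log(1/\pi)$.*

*(c) A positive guarantee is possible if and only if $\Delta(q_0)>\varepsilon$. Any fine-tune in $\Theta$ that lowers $R_{q_0}$ by $\varepsilon+\gamma$, with $\gamma>0$, yields a guarantee of at least $2\gamma^2/B^2$ in one round.*

See Appendix B.1 for the proof. Part (a) answers, for this objective, the question in [1] about the best synthetic dataset to extrapolate from: it is the output of the improved generator itself.

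**The number of training runs.** Theorem 1 allows unlimited computation. Algorithm 1 competes with it using ordinary training runs.

**Theorem 2 (Optimal number of rounds).** *Let $v,\gamma>0$.*

*(a) Suppose that $V(\varepsilon+\gamma)\ge v$ and that each $\theta_{s,k}$ minimizes $R_{q_k}$ over $\Theta$ to within $\gamma/4$. There is a strength $w\le2v/\gamma$, independent of $p$, for which Algorithm 1 with $\rho_k=2/(k+2)$ and $K=\lceil16B^2v/\gamma^2\rceil$ gives $G(q_K)\ge v$.*

*(b) Let $\gamma<B/4$, and let $v$ be an integer multiple of $2\gamma^2/B^2$. There is a family of problems with $V(\varepsilon+\gamma)\ge v$ such that the following holds. Any randomized procedure that learns about the architecture only through exact training runs, on distributions of its choice, needs at least $B^2v/(32\gamma^2)$ runs to reach expected guarantee $v$ on every problem in the family.*

See Appendix B.2 for the proof.

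**When self-improvement fails.** A likelihood model with no regularizer and an exact sampler has $\Delta(q_0)=0$. Near-optimality alone then supports no guaranteed improvement by any method. Guidance, temperature, solver error and weight decay can each make $\Delta(q_0)$ positive. What matters is whether training can make more progress on synthetic data than $\varepsilon$. The sampler need not be mode-seeking.

**Finite-sample and sampling costs.** Theorem 2 needs only approximate training, so finite synthetic sets can be used. It does not count the cost of sampling from $q_k$, which by rejection is at most $e^{wB}$ base samples per draw on average. For deep networks, this reweighting generally differs from the weight merge. The next section analyzes the weight merge itself.

## 4 Guarantees for Undertrained Models

We now consider checkpoints that may be far from optimal but whose training recipe is known. Each self-training run repeats that recipe from the original initialization.

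### 4.1 Energy-Based Models

Let $p_\theta=e^{\langle\theta,\phi\rangle-A(\theta)}$, with $\theta\in\mathbb R^d$ and $\nabla^2A\preceq\Sigma$ for some $\Sigma\succ0$. Every model with bounded features qualifies, including Ising models and linear energy heads on bounded frozen networks. Data with feature mean $m$ has risk $A(\theta)-\langle\theta,m\rangle$. Training runs $n$ gradient steps with $\eta\|\Sigma\|_{\rm op}\le1$ and averages the weights:

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\eta\,(m-\nabla A(\theta_t)),\qquad \mathsf T_A(m)=\frac1n\sum_{t=1}^n\theta_t. \tag{3}$$

Let $T=\eta n$ be the training time. For $\tau>0$ put $\|v\|_{(\tau)}^2=\|v\|_\Sigma^2+|v|^2/\tau$, with dual norm $\|\cdot\|_{(\tau)*}$. The checkpoint is $\theta_r=\mathsf T_A(\hat m)$, where $\hat m$ is the feature mean of the real data. Let $\hat R$ be the corresponding risk.

**Anti-alignment holds globally.** Training on the distribution $p_g$ gives $\theta_s=\mathsf T_A(\nabla A(g))$. Lemma B.2 shows that, for every $g$ and every $n$,

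$$\langle\nabla\hat R(g),\,\theta_r-\theta_s\rangle\le-\tfrac12\|\nabla\hat R(g)\|_{(T)*}^2 .$$

Thus the reversed self-training direction is a descent direction for the real risk at every $g$ that is not already optimal.

**Theorem 3 (Finishing training without the data).** *Let $\Gamma=2(n+1)^2$. If $\nabla^2A\succeq\Sigma/\kappa$ everywhere, one may take $\Gamma=32\kappa^2$ instead. Run (2) with $w\ge1$ and $\rho_k=\rho=1/(4\Gamma w)$. Suppose that each $\theta_{s,k}$ is within $\zeta$ of $\mathsf T_A(\nabla A(g_k))$ in $\|\cdot\|_{(T)}$. Then, for every $f\in\mathbb R^d$,*

$$\hat R(g_K)+\rho\|g_K-\theta_r\|_{(T)}^2\le\hat R(f)+\frac2w\|f-\theta_r\|_{(T)}^2+3w\zeta^2+e^{-\rho K}\big[\hat R(\theta_r)-\hat R(f)\big]_+ .$$

*In particular, $\hat R(g_K)\to\inf\hat R$ as $w\to\infty$, $\rho K\to\infty$ and $w\zeta^2\to0$.*

See Appendices B.3 and B.4 for the proof. The tolerance $\zeta$ allows for finite synthetic sets.

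### 4.2 Autoregressive Models

Autoregressive models raise a further difficulty. The training dynamics depend on the distribution of real prefixes, which is unknown. We show that the model can generate adequate prefixes itself.

**Set-up.** A sequence $x=(y_0,\dots,y_L)$ starts from a seed $y_0$ with a fixed law and continues according to

$$p_\theta(dy_i\mid y_{<i})=\exp\big(\langle\theta,\phi(y_{\le i})\rangle-\Lambda(\theta;y_{<i})\big)\,\mu(dy_i).$$

Let $\ell_\theta=-\log p_\theta$ and $A_h(\theta)=\mathbb E_{p_h}\sum_{i=1}^L\Lambda(\theta;y_{<i})$. Training on prefixes from $p_h$, each followed by a token from $p_g$, has risk $A_h(\theta)-\langle\theta,\nabla A_h(g)\rangle$. It therefore returns $\mathsf T_{A_h}(\nabla A_h(g))$.

The real distribution is $p_{\theta^*}$. We assume that $A_h$ is $C^2$ and can be differentiated under the expectation. We also assume that there are $\Sigma\succ0$ and $\kappa\ge1$, with $\operatorname{tr}\Sigma\le\kappa$ and $\|\theta^*\|_\Sigma\le1$, such that the following hold for all $\theta$ and all $h$ with $\|h-\theta^*\|_\Sigma\le1$.

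- **(A1) Curvature.** $\Sigma/\kappa\preceq\nabla^2A_h(\theta)\preceq\Sigma$.
- **(A2) Prefix stability.** $\pm\big(\nabla^2A_h(\theta)-\nabla^2A_{\theta^*}(\theta)\big)\preceq\kappa\|h-\theta^*\|_\Sigma\,\Sigma$.
- **(A3) Gradient noise.** ${\rm Cov}_{p_{\theta^*}}(\nabla\ell_\theta)\preceq\kappa(1+\|\theta-\theta^*\|_\Sigma^2)\,\Sigma$.

The matrix $\Sigma$ may be arbitrarily ill-conditioned. Appendix B.7 verifies the assumptions for a family with continuous, possibly multimodal tokens. We call the problem *quadratic* if $A_{\theta^*}$ is quadratic, as it is for Gaussian tokens.

The checkpoint is $\theta_r=\frac1n\sum_{t=1}^n\theta_t$, where $\theta_0=0$ and $\theta_{t+1}=\theta_t-\eta\nabla\ell_{\theta_t}(x_t)$ for $n$ independent real sequences $x_t$. These sequences are then discarded.

**Method.** Fix $w\ge1$ and set $h_0=\theta_r$. To obtain $h_{j+1}$, run (2) with prefixes from $p_{h_j}$, using $\rho=1/(128\kappa^2w)$, $K=\lceil\rho^{-1}\log w\rceil$ and tolerance $\zeta=(wn)^{-1/2}$. Return $\theta_{\rm Neon}=h_{\lceil\log_2n\rceil}$.

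**Results.** Define the approximation error and the effective dimension at training time $\tau$ by

$$\mathcal A(\tau)=\min_f\big\{\|f-\theta^*\|_\Sigma^2+|f|^2/\tau\big\},\qquad\mathcal N(\tau)=\operatorname{tr}\big[\Sigma(\Sigma+I/\tau)^{-1}\big].$$

**Theorem 4 (Neon multiplies the training time by $w$).** *There are $c,C>0$, depending only on $\kappa$, with the following property. Let $\eta\le c$, $\delta\in(0,1)$ and*

$$\mathcal E=\frac{\mathcal N(wT)+1}{n}+\eta,$$

*where the term $\eta$ is omitted in the quadratic case. If $\mathcal A(T)+\mathcal E/\delta\le c$, then with probability at least $1-\delta$,*

$${\rm KL}(p_{\theta^*}\|p_{\theta_{\rm Neon}})\le C\big(\mathcal A(wT)+\mathcal E/\delta\big).$$

For scaling laws, take $\Sigma={\rm diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_j\asymp j^{-\alpha}$ and $d\ge n$. Let $\mathcal F=\{\theta:\sum_jj^\beta\lambda_j\theta_j^2\le1\}$ with $0<\beta<\alpha-1$. Suppose that the assumptions hold with the same $\kappa$ at every $\theta^*\in\mathcal F$.

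**Corollary 5 (Self-improvement reaches the minimax exponent).** *There is a constant $T_0$ such that the following hold for large $n$, with constants independent of $n$ and $d$.*

*(a) Let $T_0/n\le\eta\le n^{-\beta/(\beta+1)}$, or $T_0/n\le\eta\le c$ in the quadratic case. Take $w=n^{\alpha/(\beta+1)}/T$. For every $\theta^*\in\mathcal F$, with probability at least $0.99$,*

$${\rm KL}(p_{\theta^*}\|p_{\theta_{\rm Neon}})\lesssim n^{-\beta/(\beta+1)}.$$

*(b) For every $\eta\le c$ there is a $\theta^*\in\mathcal F$ such that, with probability at least $0.99$, the base model has ${\rm KL}(p_{\theta^*}\|p_{\theta_r})\gtrsim n^{-\beta/(\alpha-\beta/2)}$. In the quadratic case the lower bound is $n^{-\beta/\alpha}$.*

*(c) No estimator of $\theta^*$ with full access to the $n$ real sequences improves on the rate in (a) uniformly over $\mathcal F$.*

See Appendices B.5 and B.6 for the proofs. The gap between (a) and (b) is polynomial when $\alpha>1+3\beta/2$, and always in the quadratic case. For Gaussian tokens with $\alpha=4$ and $\beta=1$, the worst-case error falls from at least order $n^{-1/4}$ to order $n^{-1/2}$. The base learner would need at least order $n^2$ real sequences to match this.

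## 5 Conclusions

Near-optimality of a checkpoint supports a guaranteed improvement exactly when training can make more progress on synthetic data than the checkpoint's tolerance on real data. Negative extrapolation collects all of that improvement. For undertrained checkpoints in the models studied here, it recovers what the optimizer left unlearned, and this can be worth polynomially more real data.

These results concern KL divergence, not FID, and they trade data for computation. Theorem 4 uses order $w\log w\log n$ training runs, far more than the single short fine-tune of [1]. Theorems 3 and 4 require uniform weight averaging and fixed features, and the global lower bound in (A1) excludes softmax tokens. Extending the weight-space guarantees to networks that learn their features remains open.

## References

[1] S. Alemohammad, Z. Wang, R. Baraniuk. Neon: Negative extrapolation from self-training improves image generation. arXiv:2510.03597.

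[2] S. Alemohammad et al. Self-consuming generative models go MAD. ICLR, 2024.

[3] I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 2024.

[4] S. Alemohammad et al. Self-improving diffusion models with synthetic data. arXiv:2408.16333.

[5] T. Karras et al. Guiding a diffusion model with a bad version of itself. NeurIPS, 2024.

[6] P. Batsell, T. Walker, R. Baraniuk. Improving generative model self-training with geometrically modified outputs. arXiv:2609.35512.

[7] K. Goyal, S. Yadav. When should self-training be reversed? arXiv:2611.41683.

[8] H. Dang, P. Patil, A. Rinaldo. Optimal unconstrained self-distillation in ridge regression. arXiv:2602.17565.

[9] H. Dang, P. Patil, A. Rinaldo. Prediction-only distillation in linear and logistic regression. arXiv:2607.15450.

[10] S. Roy, D. Mukherjee, P. Patil. Optimal self-distillation for rectified flow via linear probing. arXiv:2607.14947.

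[11] D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.

[12] L. Pillaud-Vivien, A. Rudi, F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. NeurIPS, 2018.

[13] L. Lin, J. Wu, P. Bartlett. Improved scaling laws in linear regression via data reuse. arXiv:2506.08415.

[14] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

[15] F. Topsøe. Information-theoretical optimization techniques. *Kybernetika*, 1979.

[16] P. Grünwald, A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.*, 2004.

[17] M. Larsson, A. Ramdas, J. Ruf. E-variables for hypotheses generated by constraints. Preprint, 2025.

[18] N. Haim et al. Reconstructing training data from trained neural networks. NeurIPS, 2022.

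[19] A. Grover, S. Ermon. Boosted generative models. arXiv:1702.08484.

[20] M. Jaggi. Revisiting Frank–Wolfe. ICML, 2013.

[21] A. Kuk. Asymptotically unbiased estimation in generalized linear models with random effects. *JRSS B*, 1995.

[22] C. Desoer, M. Vidyasagar. *Feedback Systems: Input–Output Properties*. Academic Press, 1975.

[23] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Comparison with the State of the Art

| Work | Models | Needed besides the trained model | Result |
|---|---|---|---|
| [1, 7] | Differentiable | Own samples | Direction of the self-training step |
| [9] | Ridge, logistic | Unlabeled inputs, labels for tuning | Strict improvement |
| [11] | Random-feature ridge | Unlabeled inputs | Exponent at most the tuned teacher's |
| [12, 13] | Least squares | The training set | Better exponent than one pass |
| Theorems 1–2 | Any | Own samples | Exact optimum, optimal number of rounds |
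| Theorem 3 | Exponential families | Own samples | Maximum likelihood from any number of steps |
| Corollary 5 | Autoregressive, (A1)–(A3) | Own samples | Minimax exponent |

## B Proofs

### B.1 Optimality of negative extrapolation

Let $\mathcal M$ be the convex hull of $\{\psi_\theta\}$. It is compact, and $\Delta(p)=\max_{\psi\in\mathcal M}(-\mathbb E_p\psi)$. Put $c_w(\psi)=-\log\mathbb E_{q_0}e^{w\psi}$. For every $p$,

$${\rm KL}(p\|q_0)-{\rm KL}(p\|q_{w,\psi})=w\,\mathbb E_p\psi+c_w(\psi). \tag{4}$$

Since $\mathbb E_p\psi\ge-\Delta(p)$, this gives $G(q_{w,\psi})\ge{\rm cert}(w,\psi)$. It also shows that ${\rm KL}(p\|q_0)-w\mathbb E_p\psi$ has minimum $c_w(\psi)$, attained only at $p=q_{w,\psi}$.

Let $F$ be continuous and convex on the simplex. Strict feasibility gives a Lagrange multiplier $w\ge0$, and the minimax theorem then gives $\psi\in\mathcal M$, such that

$$\min_{\Delta(p)\le\varepsilon}F(p)=\min_p\{F(p)+w\Delta(p)\}-w\varepsilon=\min_p\{F(p)-w\mathbb E_p\psi\}-w\varepsilon. \tag{5}$$

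*Proof of Theorem 1.* (a) Let $p^*$ attain $V=V(\varepsilon)$. Testing against $p^*$ gives $G(q)\le V-{\rm KL}(p^*\|q)$ for every $q$. Apply (5) with $F={\rm KL}(\cdot\|q_0)$ to obtain

$$V={\rm cert}(w,\psi)\le V-w\mathbb E_{p^*}\psi-w\varepsilon\le V+w(\Delta(p^*)-\varepsilon)\le V.$$

Equality holds throughout. Hence $p^*=q_{w,\psi}$ has guarantee $V$ and is the unique maximizer. If $w>0$, then $-\mathbb E_{p^*}\psi=\Delta(p^*)$, so every model with positive weight in $\psi$ minimizes $R_{p^*}$. If $w=0$, we may choose $\psi$ to have this property.

(b) The "if" direction follows from $q\ge\pi q_{w,\psi}$. Conversely, suppose $G(q)\ge v$. By strict feasibility, some feasible $p$ has full support, so $q$ has full support. Apply (5) with $F(p)=\mathbb E_p\log(q/q_0)$, and evaluate the last expression at point masses. This gives $\log(q/q_0)\ge w\psi+w\varepsilon+v$ everywhere. Equivalently, $q\ge\pi q_{w,\psi}$ with $\log\pi=v-{\rm cert}(w,\psi)$. Summing over $x$ gives $\pi\le1$, and the decomposition follows.

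(c) We have $V(\varepsilon)=0$ exactly when $q_0$ is feasible. If $\mathbb E_{q_0}\psi_{\theta_s}\le-\varepsilon-\gamma$, Hoeffding's lemma gives ${\rm cert}(w,\psi_{\theta_s})\ge w\gamma-w^2B^2/8$. Take $w=4\gamma/B^2$. ∎

### B.2 The number of rounds

*Proof of Theorem 2(a).* Let $V_w=\min_p\{{\rm KL}(p\|q_0)+w\Delta(p)\}$, and write $\psi'=\psi_{\theta_{s,k}}$. The oscillation of $\psi'-\psi^k$ is at most $2B$. By Hoeffding's lemma,

$$c_w(\psi^{k+1})-c_w(\psi^k)=-\log\mathbb E_{q_k}e^{\rho_kw(\psi'-\psi^k)}\ge\rho_kw\,\mathbb E_{q_k}(\psi^k-\psi')-\tfrac12\rho_k^2w^2B^2 .$$

Here $-\mathbb E_{q_k}\psi'\ge\Delta(q_k)-\gamma/4$, and (4) gives $w\mathbb E_{q_k}\psi^k={\rm KL}(q_k\|q_0)-c_w(\psi^k)$. Therefore $e_k=V_w-w\gamma/4-c_w(\psi^k)$ satisfies

$$e_{k+1}\le(1-\rho_k)e_k+\tfrac12\rho_k^2w^2B^2 .$$

Since $\rho_0=1$, induction gives $e_K\le2w^2B^2/(K+2)$. This is at most $w\gamma/4$ when $w\le2v/\gamma$. Hence

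$$G(q_K)\ge V_w-w(\varepsilon+\gamma/2).$$

By (5) at level $\varepsilon+\gamma$, there is a $w^\circ$ with $V_{w^\circ}\ge v+w^\circ(\varepsilon+\gamma)$. It is positive because $V_0=0$. Take $w=\min(w^\circ,2v/\gamma)$. If $w=w^\circ$, then $G(q_K)\ge v$. Otherwise $V_w\ge(w/w^\circ)V_{w^\circ}\ge w(\varepsilon+\gamma)$, so $G(q_K)\ge w\gamma/2=v$. ∎

*Proof of Theorem 2(b).* Write $v=2N\gamma^2/B^2$, and let $q_0$ be uniform on $\{\pm1\}^N$. For hidden signs $\sigma\in\{\pm1\}^N$, the architecture consists of $\theta_r$, with loss zero, and $N$ models with losses

$$\ell_i(x)=\tfrac B2\sigma_ix_i-\varepsilon-2\gamma .$$

A training run on $q$ returns a minimizer of $R_q$ together with its loss function.

The point mass at $\sigma$ is strictly feasible. If $\Delta(p)\le\varepsilon+\gamma$, then $\mathbb E_p\sigma_ix_i\ge2\gamma/B$ for all $i$. Superadditivity of KL relative to a product measure and Pinsker's inequality give $V(\varepsilon+\gamma)\ge v$. The product distribution $p_\sigma$ with means $4\gamma\sigma_i/B$ satisfies $\Delta(p_\sigma)=\varepsilon$.

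Draw $\sigma$ uniformly. For a query $q$, order the coordinates by decreasing $|\mathbb E_qx_i|$, and let training break ties in this order, with $\theta_r$ first. Reveal the unrevealed signs in this order until one has $\sigma_i\mathbb E_qx_i\le0$ or none remain. No model that is still unrevealed has lower risk than the last one revealed. The revealed signs therefore determine the answer.

Each run reveals at most two signs in expectation, and the other signs remain independent and uniform. Condition on the revealed signs, say $M$ of them, and on the procedure's randomness. Its output $\hat q$ is then fixed, and the conditional average $\bar p$ of $p_\sigma$ is uniform on the unrevealed coordinates. The conditional mean of $G(\hat q)$ is at most

$$\mathbb E_{\bar p}\log(\hat q/q_0)\le{\rm KL}(\bar p\|q_0)\le M(4\gamma/B)^2,$$

where the last step uses ${\rm KL}\le\chi^2$ on each coordinate. After $K$ runs, $\mathbb EM\le2K$. Some $\sigma$ therefore has expected guarantee at most $32K\gamma^2/B^2$. ∎

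### B.3 Averaged training is monotone and invertible

Here and in Appendix B.4, $A$ is any $C^2$ function with $0\preceq\nabla^2A\preceq\Sigma$. We allow the input $m$ in (3) to vary with $t$. If the inputs of two runs differ by $u_t$, their iterates differ by $\delta_t$, where

$$\delta_0=0,\qquad\delta_{t+1}=\delta_t+\eta(u_t-F_t\delta_t),$$

and $F_t$ is the average of $\nabla^2A$ on the segment between the two iterates. Define

$$E_k=\frac{|\delta_k|^2}T+\frac1n\sum_{t<k}\delta_t^\top F_t\delta_t,\qquad\varrho^2=\frac1n\sum_{t=1}^n\|\delta_t\|_{(T)}^2 .$$

**Lemma B.1 (Energy inequality).** *For $k\le n$, we have $E_k\le\frac2n\sum_{t<k}\langle u_t,\delta_{t+1}\rangle$. If also $\nabla^2A\succeq\Sigma/\kappa$, then*

$$\varrho^2\le\kappa E_n+\frac1n\sum_{k=1}^nE_k,\qquad\varrho\le4\kappa\Big(\frac1n\sum_{t<n}\|u_t\|_{(T)*}^2\Big)^{1/2}.$$

*Proof.* Let $y=\delta_t-\eta F_t\delta_t$. Since $\eta F_t^2\preceq F_t$, we have $|y|^2\le|\delta_t|^2-\eta\delta_t^\top F_t\delta_t$. Also

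$$|\delta_{t+1}|^2-|y|^2\le2\langle\delta_{t+1}-y,\delta_{t+1}\rangle=2\eta\langle u_t,\delta_{t+1}\rangle .$$

Add these inequalities, sum over $t<k$, and divide by $T$ to get the first claim.

The second claim follows from $\|\delta_t\|_\Sigma^2\le\kappa\delta_t^\top F_t\delta_t$ for $t<n$, from $\|\delta_n\|_\Sigma^2/n\le|\delta_n|^2/T$, and from $|\delta_k|^2/T\le E_k$. For the third, let $b$ be the square root in the statement. Cauchy–Schwarz gives $E_k\le2b\varrho$, so $\varrho^2\le2(\kappa+1)b\varrho$. ∎

**Lemma B.2 (Global anti-alignment).** *For two constant inputs, let $u=m-m'$, $\bar\delta=\mathsf T_A(m)-\mathsf T_A(m')$ and $D=\langle u,\bar\delta\rangle$. With $\Gamma$ as in Theorem 3,*

$$\|u\|_{(T)*}^2\le E_n\le2D,\qquad\|\bar\delta\|_{(T)}^2\le\Gamma D .$$

*Moreover, $\mathsf T_A$ is a bijection of $\mathbb R^d$ with a Lipschitz inverse.*

*Proof.* Lemma B.1 gives $E_n\le2D$. Summing the recursion gives $u=\delta_n/T+\frac1n\sum_{t<n}F_t\delta_t$. By Cauchy–Schwarz and $F_t\preceq\Sigma$, we get $\langle u,v\rangle\le E_n^{1/2}\|v\|_{(T)}$ for all $v$. This proves the first chain.

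If $\nabla^2A\succeq\Sigma/\kappa$, then $\|\bar\delta\|_{(T)}\le\varrho\le4\kappa\sqrt{2D}$. In general, $\|I-\eta F_t\|_{\rm op}\le1$ gives $|\bar\delta|\le T|u|$. Using $\Sigma+I/T\preceq\frac{n+1}TI$ twice,

$$\|\bar\delta\|_{(T)}^2\le(n+1)T|u|^2\le(n+1)^2\|u\|_{(T)*}^2\le2(n+1)^2D .$$

Thus $\mathsf T_A$ is strongly monotone and Lipschitz. For any $\theta$ and small $s>0$, the map $m\mapsto m-s(\mathsf T_A(m)-\theta)$ is a contraction, so $\mathsf T_A$ is bijective. Strong monotonicity makes its inverse Lipschitz. ∎

**Lemma B.3 (A perturbed run is an exact run on nearby data).** *Compare a run $\theta_t$ with inputs $m+\nu_t$ to the run $\theta_t^\circ$ with input $m$, and let $\varrho$ refer to this pair. Let $m'=\mathsf T_A^{-1}(\frac1n\sum_{t=1}^n\theta_t)$ and $\omega_t=\frac{2(n-t)}{n(n+1)}$. Then*

$$\Big\|m'-m-\sum_{t<n}\omega_t\nu_t\Big\|_{\Sigma^{-1}}\le5\varrho .$$

*Proof.* The average of any run is $\frac1n\sum_{t<n}(n-t)(\theta_{t+1}-\theta_t)$. Let $\theta_t'$ be the run with input $m'$. Equating its average with that of $\theta_t$ gives

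$$m'-m-\sum\omega_t\nu_t=\sum\omega_t[\nabla A(\theta_t')-\nabla A(\theta_t^\circ)]+\sum\omega_t[\nabla A(\theta_t^\circ)-\nabla A(\theta_t)] .$$

The weights sum to one and are at most $2/n$. Also $\|Fv\|_{\Sigma^{-1}}^2\le v^\top Fv\le\|v\|_\Sigma^2$ whenever $0\preceq F\preceq\Sigma$. By Jensen's inequality and Lemma B.2, the two sums have squared $\Sigma^{-1}$-norms at most $4D$ and $2\varrho^2$, where $D=\langle m'-m,\mathsf T_A(m')-\mathsf T_A(m)\rangle$.

Since $\|\mathsf T_A(m')-\mathsf T_A(m)\|_{(T)}\le\varrho$, Lemma B.2 gives $D\le\sqrt{2D}\,\varrho$. Hence $D\le2\varrho^2$, and the total is at most $3\sqrt2\,\varrho$. ∎

### B.4 Finishing training

*Proof of Theorem 3.* Write $\|\cdot\|=\|\cdot\|_{(T)}$ and $\Phi(g)=\hat R(g)+\rho\|g-\theta_r\|^2$. Fix a round and put

$$z=g_k-\theta_r,\qquad b=\theta_r-\theta_{s,k},\qquad u=\hat m-\nabla A(g_k)=-\nabla\hat R(g_k).$$

The step is $g_{k+1}-g_k=\rho(wb-z)$. Smoothness and an exact expansion give

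$$\hat R(g_{k+1})\le\hat R(g_k)-\rho\langle u,wb-z\rangle+\tfrac12\rho^2\|wb-z\|^2,$$

$$\|g_{k+1}-\theta_r\|^2=(1-\rho)\|z\|^2+\rho w^2\|b\|^2-\rho(1-\rho)\|wb-z\|^2 .$$

Since $\rho\le1/2$,

$$\Phi(g_{k+1})\le\hat R(g_k)+\rho(1-\rho)\|z\|^2+\rho\big[\langle u,z\rangle-w\langle u,b\rangle+\rho w^2\|b\|^2\big].$$

Apply Lemma B.2 to the inputs $\hat m$ and $\nabla A(g_k)$, so that $\|b-\bar\delta\|\le\zeta$. Let $a=\|f-\theta_r\|$. Convexity of $\hat R$ and the lemma give

$$\begin{aligned}
\langle u,z\rangle&=\langle u,g_k-f\rangle+\langle u,f-\theta_r\rangle\le\hat R(f)-\hat R(g_k)+a\sqrt{2D},\\
-w\langle u,b\rangle&\le-wD+w\zeta\sqrt{2D},\\
\rho w^2\|b\|^2&\le\tfrac w{4\Gamma}(2\Gamma D+2\zeta^2)\le\tfrac12wD+\tfrac12w\zeta^2 .
\end{aligned}$$

Finally, $(a+w\zeta)\sqrt{2D}-wD/2\le(a+w\zeta)^2/w\le2a^2/w+2w\zeta^2$. Therefore

$$\Phi(g_{k+1})\le(1-\rho)\Phi(g_k)+\rho\big[\hat R(f)+2a^2/w+3w\zeta^2\big].$$

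Iterating from $\Phi(g_0)=\hat R(\theta_r)$ proves the theorem. ∎

### B.5 Autoregressive models trained by one pass of SGD

*Proof of Theorem 4.* Implied constants depend only on $\kappa$. We take $c\le1/\kappa$, so that $\eta\|\Sigma\|_{\rm op}\le1$. Put $\tau=wT$, $A=A_{\theta^*}$, $m^*=\nabla A(\theta^*)$ and

$$\mathcal R_h(\theta)=A_h(\theta)-A_h(\theta^*)-\langle\nabla A_h(\theta^*),\theta-\theta^*\rangle .$$

By (A1), $\mathcal R_h(\theta)$ lies between $\|\theta-\theta^*\|_\Sigma^2/(2\kappa)$ and $\|\theta-\theta^*\|_\Sigma^2/2$. By the chain rule for KL, $\mathcal R(\theta):=\mathcal R_{\theta^*}(\theta)={\rm KL}(p_{\theta^*}\|p_\theta)$.

*Step 1: the noiseless run.* Let $\theta_t^\circ$ be the run (3) with input $m^*$, and let $\bar\theta^\circ$ be its average. For any $f$, convexity and smoothness give the standard inequality

$$|\theta_{t+1}^\circ-f|^2\le|\theta_t^\circ-f|^2+2\eta\big(\mathcal R(f)-\mathcal R(\theta_{t+1}^\circ)\big).$$

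Summing, for $k\le n$,

$$\frac{|\theta_k^\circ-f|^2}T+\frac2n\sum_{t=1}^k\mathcal R(\theta_t^\circ)\le\mathcal B(f):=\|f-\theta^*\|_\Sigma^2+\frac{|f|^2}T .$$

Hence

$$\frac1n\sum_{t=0}^n\|\theta_t^\circ-\theta^*\|_\Sigma^2\lesssim\mathcal A(T)+\frac{\|\theta^*\|_\Sigma^2}n\le2\|\theta^*\|_\Sigma^2,\qquad\|\bar\theta^\circ-f\|_{(T)}^2\lesssim\mathcal B(f). \tag{6}$$

*Step 2: SGD as an exact run.* SGD is the run with inputs $m^*+\nu_t$, where $\nu_t=\nabla\mathcal R(\theta_t)-\nabla\ell_{\theta_t}(x_t)$ is a martingale difference. Let $\delta_t=\theta_t-\theta_t^\circ$. Second moments are finite by (A3) and induction. By (A3) and (6),

$$\frac1n\sum_{t<n}\mathbb E\nu_t\nu_t^\top\preceq C(1+\mathbb E\varrho^2)\Sigma .$$

Since $\delta_{t+1}-\eta\nu_t$ is determined by the past, $\mathbb E\langle\nu_t,\delta_{t+1}\rangle=\eta\mathbb E|\nu_t|^2$. Lemma B.1 and $\operatorname{tr}\Sigma\le\kappa$ now give $\mathbb E\varrho^2\lesssim\eta(1+\mathbb E\varrho^2)$. For small $c$, it follows that

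$$\mathbb E\varrho^2\lesssim\eta,\qquad\frac1n\sum_{t<n}\mathbb E\nu_t\nu_t^\top\preceq C\Sigma. \tag{7}$$

Define $\xi=\mathsf T_A^{-1}(\theta_r)-m^*$ and $X=\|\xi\|_{(\tau)*}^2+1/n$. Orthogonality of martingale differences gives $\mathbb E\|\sum\omega_t\nu_t\|_{(\tau)*}^2\lesssim\mathcal N(\tau)/n$. Since $\|\cdot\|_{(\tau)*}\le\|\cdot\|_{\Sigma^{-1}}$, Lemma B.3 yields

$$\mathbb EX\lesssim\mathcal E. \tag{8}$$

In the quadratic case we must prove (8) without the term $\eta$. Let $F=\nabla^2A$. Solving the linear recursion gives

$$\xi=\sum_{t<n}P^{-1}Q_t\nu_t,\qquad Q_t=\frac\eta n\sum_{i=0}^{n-1-t}(I-\eta F)^i,\qquad P=\sum_{t<n}Q_t .$$

The powers of $I-\eta F$ are positive semidefinite and decreasing, so $\frac{n-t}nQ_0\preceq Q_t\preceq Q_0$. All these matrices are functions of $F$. Hence $0\preceq P^{-1}Q_t\preceq\frac2nI$, and

$$\mathbb E\|\xi\|_{(\tau)*}^2\le\mathbb E\,\xi^\top(F+I/\tau)^{-1}\xi\lesssim\tfrac1n\operatorname{tr}\big[(F+I/\tau)^{-1}\Sigma\big]\le\kappa\,\mathcal N(\tau)/n .$$

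The rest of the argument is deterministic. Put $Y=\mathcal A(T)+X$ and $Z=\mathcal A(\tau)+X\le Y$. Let $\theta_t'$ be the run with input $m^*+\xi$, whose average is $\theta_r$. Since $\|\xi\|_{(T)*}\le\|\xi\|_{(\tau)*}$, Lemma B.1 gives

$$\frac1n\sum_{t=1}^n\|\theta_t'-\theta_t^\circ\|_{(T)}^2\lesssim X. \tag{9}$$

From now on let $f$ attain $\mathcal A(\tau)$, so that $\mathcal B(f)\le w\mathcal A(\tau)$. By (6) and (9),

$$\frac1n\sum_{t=0}^n\|\theta_t'-\theta^*\|_\Sigma^2\lesssim Y,\qquad\|\theta_r-\theta^*\|_\Sigma^2\lesssim Y,\qquad\frac1w\|\theta_r-f\|_{(T)}^2\lesssim Z. \tag{10}$$

*Step 3: synthetic prefixes.* Fix any $h$ with $e=\|h-\theta^*\|_\Sigma\le1$. The sequence $\theta_t'$ is also a run for $A_h$, with inputs $\nabla A_h(\theta^*)+\xi+\nu_t'$, where

$$\nu_t'=[\nabla A(\theta^*)-\nabla A(\theta_t')]-[\nabla A_h(\theta^*)-\nabla A_h(\theta_t')] .$$

By (A2), $\|\nu_t'\|_{\Sigma^{-1}}\le\kappa e\|\theta_t'-\theta^*\|_\Sigma$. By (10), the mean square of these norms is $\lesssim e^2Y$.

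Define $\xi_h=\mathsf T_{A_h}^{-1}(\theta_r)-\nabla A_h(\theta^*)$. Apply Lemmas B.1 and B.3 to $A_h$, with unperturbed input $\nabla A_h(\theta^*)+\xi$. They give $\|\xi_h-\xi\|_{\Sigma^{-1}}^2\lesssim e^2Y$. Thus

$$X_h:=\|\xi_h\|_{(\tau)*}^2\lesssim X+e^2Y. \tag{11}$$

*Step 4: one stage.* Let $g$ be the output of (2) with prefixes from $p_h$. Theorem 3 applies to $A_h$ with $\hat m=\nabla A_h(\theta^*)+\xi_h$. Up to a constant, the corresponding risk is $\hat R=\mathcal R_h-\langle\xi_h,\cdot\rangle$.

We have $e^{-\rho K}\le1/w$ and $w\zeta^2=1/n$. By (10),

$$\frac1w\big[\hat R(\theta_r)-\hat R(f)\big]_+\le\frac1w\Big(\mathcal R_h(\theta_r)+\sqrt{X_h}\,\|\theta_r-f\|_{(T)}\Big)\lesssim Z+X_h .$$

Hence $S=\mathcal R_h(g)+\rho\|g-\theta_r\|_{(T)}^2$ satisfies

$$S\le\langle\xi_h,g-f\rangle+C(Z+X_h).$$

Since $\rho\asymp1/w$ and $\tau=wT$,

$$\|g-f\|_{(\tau)}^2\lesssim\|g-\theta^*\|_\Sigma^2+\|f-\theta^*\|_\Sigma^2+\frac{\|g-\theta_r\|_{(T)}^2+\|f-\theta_r\|_{(T)}^2}w\lesssim S+Z .$$

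Therefore $S\lesssim\sqrt{X_h(S+Z)}+Z+X_h$, which implies $S\lesssim Z+X_h$. By (11), there is a constant $C_1$ with

$$\|g-\theta^*\|_\Sigma^2\le C_1\big(Z+Y\|h-\theta^*\|_\Sigma^2\big). \tag{12}$$

This holds for all admissible $h$ at once, so $h$ may depend on the real data.

*Step 5: contraction.* By (8) and Markov's inequality, $X\lesssim\mathcal E/\delta$ with probability at least $1-\delta$. On this event, for small $c$, we have $C_1Z\le C_1Y\le1/2$ and $\|\theta_r-\theta^*\|_\Sigma\le1$. Let $e_j=\|h_j-\theta^*\|_\Sigma$. By (12) and induction,

$$e_{j+1}^2\le C_1Z+\tfrac12e_j^2\le1 .$$

After $\lceil\log_2n\rceil$ stages, $e_j^2\le2C_1Z+1/n$. The theorem follows from $\mathcal R(h_j)\le e_j^2/2$. ∎

### B.6 Scaling laws

*Proof of Corollary 5.* (a) For $\tau\ge1$, truncating $\theta^*$ to the coordinates $j\le\tau^{1/\alpha}$ gives $\mathcal A(\tau)\lesssim\tau^{-\beta/\alpha}$. Also $\mathcal N(\tau)\le\sum_j\min(1,\tau\lambda_j)\lesssim\tau^{1/\alpha}$. We have $w\ge1$ because $T\le n$ and $\alpha>\beta+1$.

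With $\delta=0.01$, the hypothesis of Theorem 4 holds for large $T_0$ and $n$. At $wT=n^{\alpha/(\beta+1)}$, each term of its bound is $\lesssim n^{-\beta/(\beta+1)}$.

(b) Let $\theta^*$ be supported on one coordinate $j$, with $\|\theta^*\|_\Sigma^2=j^{-\beta}$. We have

$$\theta_r=\frac\eta n\sum_{t<n}(n-t)\big(\nu_t-\nabla\mathcal R(\theta_t)\big),\qquad(\nabla\mathcal R(\theta))_j^2\le\lambda_j\|\theta-\theta^*\|_\Sigma^2 .$$

Cauchy–Schwarz, (6) and (7) give $\mathbb E\lambda_j(\theta_r)_j^2\lesssim n^2j^{-2\alpha}$. Take $j=\lceil C'n^{1/(\alpha-\beta/2)}\rceil$ with $C'$ large, which is at most $d$ for large $n$. The expectation is then at most $j^{-\beta}/400$. By Markov's inequality, with probability at least $0.99$, we have $\lambda_j(\theta_r)_j^2\le j^{-\beta}/4$. On this event $\|\theta_r-\theta^*\|_\Sigma^2\ge j^{-\beta}/4$, and (A1) gives the claim.

In the quadratic case, the same calculation for the noiseless run gives $\lambda_j(\bar\theta^\circ)_j^2\lesssim n^2j^{-2\alpha}j^{-\beta}$ by (6). With $j=\lceil C'n^{1/\alpha}\rceil$, we get $\|\bar\theta^\circ-\theta^*\|_\Sigma^2\ge j^{-\beta}/4$. By (8) and (9) with $w=1$,

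$$\mathbb E\|\theta_r-\bar\theta^\circ\|_\Sigma^2\lesssim n^{1/\alpha-1}=o(n^{-\beta/\alpha}).$$

The claim again follows from Markov's inequality.

(c) Let $J=\lfloor n^{1/(\beta+1)}\rfloor$ and fix a small $a>0$. Consider the vectors with $\sqrt{\lambda_j}\theta_j\in\{0,a/\sqrt n\}$ for $j\le J$ and all other coordinates zero. They lie in $\mathcal F$. The Varshamov–Gilbert bound [23, Lemma 2.9] gives $2^{J/8}$ of them at pairwise squared $\Sigma$-distance at least $a^2J/(8n)$.

The KL divergence between any two of the corresponding $n$-sample laws is at most $a^2J/2$. By Fano's inequality, every estimator has squared error $\gtrsim J/n$ with probability at least $1/2$ at one of these vectors. By (A1), the same holds for its KL error. ∎

### B.7 A family satisfying the assumptions

Let the tokens lie in $\mathbb R^k$, with $y_0\sim N(0,I)$. Let $\mu$ be the law of $U+W$, where $W\sim N(0,I)$ and $U$ is any independent vector with $|U|\le R$. Take Frobenius-orthonormal matrices $B_1,\dots,B_d$ and $\alpha>1$, and set

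$$M_\theta=\sum_jj^{-\alpha/2}\theta_jB_j,\qquad\langle\theta,\phi(y_{\le i})\rangle=\langle y_i,M_\theta y_{i-1}\rangle .$$

An exponential tilt of a convolution is the convolution of the tilts. Under $p_\theta$, therefore,

$$y_i=M_\theta y_{i-1}+U_i+W_i,$$

where $|U_i|\le R$ and $W_i$ is a standard Gaussian independent of $U_i$ and the past. The law of $U_i$ depends nonlinearly on $M_\theta y_{i-1}$. The log-Laplace transform $\Lambda_0$ of $\mu$ satisfies $I\preceq\nabla^2\Lambda_0\preceq(1+R^2)I$. The case $U=0$ is quadratic.

Take $\Sigma=C_0\,{\rm diag}(j^{-\alpha})$ with $C_0\ge1$, so that $\|M_h\|_F\le2$ for every admissible $h$. Constants below depend only on $L$, $R$ and $\alpha$. Unrolling the recursion writes $y_i$ as a Gaussian vector with bounded covariance plus a vector of bounded norm. Thus, for every $v$,

$$\mathbb E_{p_h}|M_vy_i|^2\ge\|M_v\|_F^2,\qquad\mathbb E_{p_h}|M_vy_i|^4\lesssim\|M_v\|_F^4 .$$

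Now $v^\top\nabla^2A_h(\theta)v=\mathbb E_{p_h}Q$, where

$$Q=\sum_i(M_vy_{i-1})^\top\nabla^2\Lambda_0(M_\theta y_{i-1})\,M_vy_{i-1}.$$

This gives (A1) for large $C_0$ and $\kappa$. By Cauchy–Schwarz and $\int(\sqrt p-\sqrt q)^2\le{\rm KL}(p\|q)$,

$$|\mathbb E_{p_h}Q-\mathbb E_{p_{\theta^*}}Q|^2\le2\,{\rm KL}(p_{\theta^*}\|p_h)\big(\mathbb E_{p_h}Q^2+\mathbb E_{p_{\theta^*}}Q^2\big)\lesssim\|h-\theta^*\|_\Sigma^2\|v\|_\Sigma^4,$$

which is (A2). Finally,

$$\langle v,\nabla\ell_\theta\rangle=\sum_i\big\langle M_vy_{i-1},\,[\nabla\Lambda_0(M_{\theta^*}y_{i-1})-y_i]+[\nabla\Lambda_0(M_\theta y_{i-1})-\nabla\Lambda_0(M_{\theta^*}y_{i-1})]\big\rangle .$$

Under $p_{\theta^*}$, the first bracket is conditionally centered with covariance at most $(1+R^2)I$. The second has norm at most $(1+R^2)|M_{\theta-\theta^*}y_{i-1}|$. The fourth-moment bound therefore gives

$$\mathbb E\langle v,\nabla\ell_\theta\rangle^2\lesssim(1+\|\theta-\theta^*\|_\Sigma^2)\|v\|_\Sigma^2,$$

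which is (A3). The resulting $\kappa$ is independent of $k$ and $d$. ∎
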